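# Exact Minimax Exponents for Fixed-Design Measurement Error Models with Proportionally Many Groupwise Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear part of a varying-coefficient partially linear model whose index splits the sample into finitely many groups. The covariates with varying coefficients are measured with error, and their number is a fixed fraction, below one, of each group's size. Their true values are unknown constants, with no distribution, sparsity or low rank assumed. We require Gaussian errors, known measurement error covariances, signal-to-noise eigenvalues in a known compact subinterval of $(0,\infty)$, and boundedness and identifiability conditions. Over any open set of design spectra, the minimax risk is then $n^{-\omega^*/2+o(1)}$, where $\omega^*$ is given by a harmonic measure. Two inverse moments of the spectrum locate the boundary between root-$n$ and polynomially slower rates. One estimator attains all these exponents, and an adaptive LASSO built on it selects the true model.

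**Keywords:** Adaptive LASSO, Functional Model, Harmonic Measure, Measurement Errors, Minimax Rate, Varying Coefficients

## 1 Introduction

Our subject is the varying-coefficient partially linear measurement error model

$$
\begin{cases}
Y_i=\mathbf X_i^\top\beta+\mathbf Z_i^\top\alpha(T_i)+\varepsilon_i,\\
\mathbf W_i=\mathbf X_i+\mathbf U_i,\\
\zeta_i=\mathbf Z_i+\mathbf V_i,
\end{cases}\qquad i=1,\dots,n,\tag{1}
$$

in which only $(Y_i,\mathbf W_i,\zeta_i,T_i)$ is recorded. The target $\beta$ has fixed dimension $d$, and $\mathbf Z_i$ has dimension $r$. The errors $\mathbf U_i$ and $\mathbf V_i$ have known covariance matrices $\Sigma_u$ and $\Sigma_v$. We let $T_i$ take a fixed number $L$ of values, the $\ell$th occurring $n_\ell$ times, and suppose that $r/n_\ell\to\gamma_\ell\in(0,1)$. The latent covariates are unknown constants, as in the functional model of Gleser (1981).

For fixed $r$, the usual remedy for measurement error is to subtract the error covariance from a Gram matrix. Liang *et al.* (1999) did so in the partially linear model, You *et al.* (2006) in the varying-coefficient model, and You and Chen (2006) in their combination. Wang, Zou and Wan (2013) allowed errors in both sets of covariates, profiled out $\mathbf Z$ with a corrected smoother, and applied the adaptive LASSO (ALASSO) of Zou (2006). They noted that a corrected Gram matrix may be indefinite in small samples, and called for other corrections to be explored. (We do not use their Theorem 1. In their notation, the summands of their display (16) have limiting mean $\mathbf E\{\Phi_T\Gamma_T^{-1}\Sigma_v\alpha(T)\}$, which need not vanish.) This leads to the question of how well *any* method can profile out many covariates that are never seen exactly.

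High-dimensional work has mostly relied on additional structure. Loh and Wainwright (2012), Datta and Zou (2017), Belloni *et al.* (2017) and Kim and Song (2026) assumed sparsity, and Agarwal and Singh (2021) assumed approximately low rank. Without measurement error, Cattaneo *et al.* (2018) obtained root-$n$ inference with proportionally many covariates. Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) studied functionals of dense, error-free regressions with more covariates than observations. Their methods exploit a model for the distribution of the design, which is unavailable here.

This paper determines the minimax exponent for model (1), with Gaussian errors and bounded, well-conditioned designs. To describe it, take $L=1$. Let $H$ be the limiting eigenvalue distribution of $\Sigma_v^{-1}n^{-1}\sum_i\mathbf Z_i\mathbf Z_i^\top$, with all eigenvalues in a known interval $[a,b]\subset(0,\infty)$. Root-$n$ estimation is possible near $H$ if

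$$
\gamma\int\frac{dH(t)}t+\Big\{\gamma(1-\gamma)\int\frac{dH(t)}{t^2}\Big\}^{1/2}<1,\tag{2}
$$

and it is impossible if the left side exceeds one. In general the local exponent is $\omega(H)/2$, where $\omega(H)$ is the probability that planar Brownian motion started at the origin reaches an explicit region before it reaches $[a,b]$.

The closest precedent for our estimator is Vallet *et al.* (2012). They consistently estimated bilinear forms in a null-space projection from a noisy matrix, under a spectral separation condition. We need no separation, because we continue the estimate analytically. Complex analysis was used to obtain minimax exponents in another problem by Polyanskiy *et al.* (2017).

The main difficulty is the lower bound, since the nuisance parameter is a full-rank matrix with a general spectrum. We add the measurement error gradually and follow the joint density of the data along the heat flow. The argument draws on free subordination (Biane, 1997, 1998; Dozier and Silverstein, 2007), the relative entropy method (Yau, 1991; Jabin and Wang, 2018) and Coulomb gas concentration (Chafaï *et al.*, 2018).

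Section 2 constructs the estimator and Section 3 states the results. Examples and discussion follow in Sections 4 and 5. The assumptions and upper bounds are in Appendix A, and the lower bound is in Appendix B.

## 2 Estimation method and the ALASSO penalty

Fix a group, write $N=n_\ell$, and stack its variables as the rows of $\mathcal X,\mathcal Z,\mathcal V,\mathcal W$ and $\mathbf Y$. Put

$$
R=N^{-1/2}\mathcal Z\Sigma_v^{-1/2},\quad \hat R=N^{-1/2}(\mathcal Z+\mathcal V)\Sigma_v^{-1/2},\quad A=RR^\top,\quad \mathcal Y=N^{-1/2}(\mathcal W,\mathbf Y).
$$

Let $H_{\ell,n}$ be the empirical distribution of the eigenvalues of $R^\top R$, and let $P$ be the projection onto the null space of $A$. Unmarked norms are Euclidean or Frobenius norms.

If $G=\mathcal Y^\top P\mathcal Y$ were known, we could estimate $\beta$ from the corrected normal equations $\psi_\ell(G,\beta)=0$, where

$$
\psi_\ell(G,\beta)=G_{WY}-\{G_{WW}-(1-r/N)\Sigma_u\}\beta .
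$$

To estimate $G$, let $Q(z)=(\hat R\hat R^\top-z)^{-1}$ and note that

$$
I-\hat R(\hat R^\top\hat R-z)^{-1}\hat R^\top=-zQ(z).
$$

The left side ignores the measurement error at $z=0$ and is the usual correction for attenuation at $z=1$. We use all $z$ in the upper half-plane $\mathbb C^+$. Define

$$
\hat m=N^{-1}\operatorname{tr}(\hat R^\top\hat R-z)^{-1},\qquad \hat{\underline m}=N^{-1}\operatorname{tr}Q(z),
$$

$$
\hat w(z)=z(1+\hat m)(1+\hat{\underline m}),\qquad \hat F(z)=-z(1+\hat m)\,\mathcal Y^\top Q(z)\mathcal Y .
$$

Let $\mathcal M_\ell$ consist of the positive semidefinite matrix-valued measures on $\{0\}\cup[a,b]$ with total mass $\mathcal Y^\top\mathcal Y$. For $\mu\in\mathcal M_\ell$ put

$$
F_\mu(w)=\mu(\{0\})+\int_{[a,b]}\frac{w}{w-t}\,d\mu(t).
$$

The spectral measure $\mu^0(E)=\mathcal Y^\top 1_E(A)\mathcal Y$ belongs to $\mathcal M_\ell$, and $F_{\mu^0}(0)=G$. We shall see that $\hat F(z)$ is close to $F_{\mu^0}(\hat w(z))$. This suggests the discrepancy

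$$
\mathcal D_\ell(\mu)=\int_{\mathbb C^+}\|\hat F(z)-F_\mu(\hat w(z))\|\,\varpi(z)\,d^2z,\qquad \varpi(z)=\exp\{-|z|-(\operatorname{Im}z)^{-1/2}\}.
$$

Our estimator $\tilde\beta$ is the first component of a minimizer of

$$
\sum_{\ell=1}^L\big\{\mathcal D_\ell(\mu_\ell)+\|\psi_\ell(\mu_\ell(\{0\}),\beta')\|\big\},\qquad \|\beta'\|\le M,\quad \mu_\ell\in\mathcal M_\ell ,\tag{3}
$$

where $M$ is a known bound on $\|\beta\|$. For each $\beta'$ this is a convex problem.

For variable selection, take any symmetric matrix $\hat B$ with eigenvalues in $[M^{-1},M]$ and any $\kappa>0$. The ALASSO estimator is

$$
\hat\beta=\arg\min_{\beta'}\Big\{(\beta'-\tilde\beta)^\top\hat B(\beta'-\tilde\beta)+n^{-1/2}\sum_{j=1}^d\frac{|\beta_j'|}{|\tilde\beta_j|^\kappa}\Big\}.\tag{4}
$$

## 3 Main results

### 3.1 The minimax exponent

For a probability measure $H$ on $[a,b]$, $\gamma\in(0,1)$ and $w\in\mathbb C$, define

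$$
e_k(w)=\gamma\int\frac{t^k\,dH(t)}{|t-w|^2},\qquad q(w)=e_1+\big\{e_0(|w|^2e_0+1-\gamma)\big\}^{1/2}\in(0,\infty].
$$

Thus $q(0)$ is the left side of (2). Set

$$
\omega(H,\gamma)=\Pr\{\text{planar Brownian motion from }0\text{ enters }\{q<1\}\text{ before it hits }[a,b]\}.
$$

By Lemma 1 in Appendix A, $\omega$ is positive and continuous in $H$, and it equals one exactly when $q(0)\le1$. In the proofs, $\{q<1\}$ is the region where $F_{\mu^0}$ is estimated with root-$n$ accuracy.

Assumptions 1–4 in Appendix A specify the proportional regime, the interval $[a,b]$, boundedness, identifiability, and errors with independent standardized components and enough moments. Assumption 5 makes $\varepsilon_i$ and $\mathbf V_i$ Gaussian.

**Theorem 1.** *Consider a sequence of models satisfying Assumptions 1–4, with $H_{\ell,n}\to H_\ell$ weakly. Let $\omega=\max_\ell\omega(H_\ell,\gamma_\ell)$.*

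*(a) For every $\epsilon>0$, $\mathbf E\|\tilde\beta-\beta\|=O(n^{-\omega/2+\epsilon})$.*

*(b) If $q(0)<1$ for some pair $(H_\ell,\gamma_\ell)$, then $\mathbf E\|\tilde\beta-\beta\|=O(n^{-1/2})$.*

Now let $\mathcal O_1,\dots,\mathcal O_L$ be non-empty weakly open sets of probability measures on $[a,b]$. They may be small neighbourhoods of given spectra, or the whole space. Let $\Theta_n$ be the set of designs and coefficients that satisfy Assumptions 1–3 and have $H_{\ell,n}\in\mathcal O_\ell$ for every $\ell$.

**Theorem 2.** *Under Assumptions 1–5,*

$$
\inf_{\check\beta}\sup_{\Theta_n}\mathbf E\|\check\beta-\beta\|=n^{-\omega^*/2+o(1)},\qquad \omega^*=\max_\ell\inf_{H\in\mathcal O_\ell}\omega(H,\gamma_\ell),
$$

*where $\check\beta$ ranges over all estimators. The estimator $\tilde\beta$, which does not use the sets $\mathcal O_\ell$, attains this rate. The lower bound persists if $\mathbf X_i$ is observed exactly, the error laws are known, and $\beta$ is confined to a fixed non-trivial segment parallel to a coordinate axis.*

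The last sentence shows that an oracle who knows the non-empty support of $\beta$ faces the same exponent.

### 3.2 The root-$n$ boundary and variable selection

**Corollary 1.** *Let Assumptions 1–5 hold. If $\sup_{H\in\mathcal O_\ell}q(0)<1$ for some $\ell$, the minimax risk has exact order $n^{-1/2}$. If every $\mathcal O_\ell$ contains a measure with $q(0)>1$, then $0<\omega^*<1$. For $L=1$ and unrestricted spectra in $[a,b]$, these two cases are*

$$
a>\gamma+\sqrt{\gamma(1-\gamma)}\qquad\text{and}\qquad a<\gamma+\sqrt{\gamma(1-\gamma)} .
$$

**Corollary 2.** *In the setting of Theorem 1, let $\beta$ be fixed and $(1+\kappa)\omega>1$. With probability tending to one, $\hat\beta$ has the same support as $\beta$. The rates of Theorem 1 hold for $\hat\beta$ in probability.*

Since $\inf_H\omega(H,\gamma)>0$, a single $\kappa$ serves for all spectra. Beyond the boundary, the selection half of the oracle property therefore survives, while uniform root-$n$ consistency fails for every procedure.

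## 4 Examples

We take $L=1$ and Assumptions 1–5 throughout.

**Two designs with equal reliabilities.** For an orthogonal design, $H=\delta_\lambda$, and (2) reads $\lambda>\gamma+\sqrt{\gamma(1-\gamma)}$. For a typical realization of independent Gaussian covariates with the same signal-to-noise ratio $\lambda$, the limit $H$ is a scaled Marchenko–Pastur law. Its first two inverse moments are $\{\lambda(1-\gamma)\}^{-1}$ and $\{\lambda^2(1-\gamma)^3\}^{-1}$, so (2) becomes $\lambda>\sqrt\gamma/(1-\sqrt\gamma)$. At $\gamma=1/2$ the two thresholds are $1$ and $1+\sqrt2$. The reliabilities of the individual covariates thus do not determine the rate.

**Replicates.** With $J$ independent measurements of each $\mathbf Z_i$, their mean is sufficient. Averaging multiplies all signal-to-noise eigenvalues by $J$, and so divides $q(0)$ by $J$. Root-$n$ estimation near $H$ is possible if $J>q(0)$ and impossible if $J<q(0)$.

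**A closed form.** Let $H=\delta_a$, with $a=\lambda\sqrt\gamma$, $0<\lambda<1$ and $b\ge2\sqrt\gamma$. As $\gamma\to0$, the set $\gamma^{-1/2}\{q\ge1\}$ lies between two discs with centre $\lambda$ and radii $1\pm o(1)$. A square root maps a disc slit along a radius onto a half-disc, which gives

$$
\omega\to\frac4\pi\arctan\sqrt\lambda .
$$

At $\lambda=1/3$, for instance, the exponent $\omega/2$ tends to $1/3$.

## 5 Discussion

With many mismeasured covariates, the loss of root-$n$ accuracy beyond (2) cannot be repaired by a better correction. The data still identify $\beta$ at a polynomial rate, whose exponent is determined by the latent spectra, the ratios $\gamma_\ell$ and the interval $[a,b]$.

The upper bound treats a finite-valued index and uses $\Sigma_u$, $\Sigma_v$, $a$, $b$ and $M$. The lower bound for $L=1$ uses constant coefficient functions, so it also constrains smooth models with a continuous index, but we do not claim that it is sharp there. We have not determined the factor $n^{o(1)}$, the exact order when $q(0)=1$, or a limiting distribution.

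## A Assumptions and proofs of the upper bounds

1. The numbers $d$ and $L$ are fixed, $(\mathbf X_i,\mathbf Z_i,T_i)$ are non-random, and $r/n_\ell=\gamma_\ell+O(1/n)$ with $0<\gamma_\ell<1$.

2. The matrices $\Sigma_u$ and $\Sigma_v\succ0$ are known. In each group, the eigenvalues of $R^\top R$ lie in a known interval $[a,b]$ with $0<a<b<\infty$.

3. For a known $M>\max\{d,\max_\ell(1-\gamma_\ell)^{-1}\}$, we have $\|\beta\|\le M$. In each group, $\|\mathcal X\|^2\le MN$, $\|\mathcal Z\alpha(\ell)\|^2\le MN$ and $B_\ell:=\mathcal X^\top P\mathcal X/N\succeq M^{-1}I$.

4. The $\varepsilon_i$, the $\mathbf U_i$ and the entries of the vectors $\Sigma_v^{-1/2}\mathbf V_i$ form three independent i.i.d. families with fixed centred laws. The first two have finite fourth moments. The third has unit variance and a finite eighth moment.

5. The $\mathbf V_i$ are Gaussian, and $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$.

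The condition on $B_\ell$ is the usual one for estimating $\beta$ when $\mathbf Z$ is observed. Except when groups are combined, we work in one group and drop $\ell$; note that $N\asymp n$. Constants $c,C$ do not depend on $n$. For $0\le\tau\le1$, define

$$
g(w)=\gamma\int\frac{dH(t)}{t-w},\qquad z_\tau(w)=w(1-\tau g)^2+\tau(1-\gamma)(1-\tau g),\qquad S=q-e_1 .
$$

**Lemma 1.** *(i) Off $[a,b]$, the function $q$ is real analytic, has no critical point, and tends to zero at infinity. It increases on $(-\infty,a]$ and decreases on $[b,\infty)$. It decreases strictly in $|\arg w|$ on circles about zero, and in $y\ge0$ along the curves $w=(x+iy)^2$.*

*(ii) Let $w\notin[a,b]$ and $\tau q(w)\le1$, and put $\theta=(1-\tau q)(1-\tau q+2\tau S)$. Then $\operatorname{Im}z_\tau(w)=\theta\operatorname{Im}w$ and $|z_\tau'(w)|\ge\theta$.*

*(iii) We have $\omega>0$, and $\omega=1$ if and only if $q(0)\le1$. Suppose that $H_j\to H$, with $H_j$ supported in $[a_j,b_j]\subset[a,b]$, $a_j\to a$ and $b_j\to b$. Then $\omega(H_j,\gamma)$, computed with $[a_j,b_j]$, tends to $\omega(H,\gamma)$.*

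*Proof of Lemma 1.* (i) Off the real axis, $e_0$ and $e_1$ have negative derivatives in $|\arg w|$. For $w=(x+iy)^2$,

$$
|t-w|^2=\prod_\pm\{(\sqrt t\pm x)^2+y^2\},\qquad e_1+|w|e_0=\frac\gamma2\int\sum_\pm\frac{dH(t)}{(\sqrt t\pm x)^2+y^2}.
$$

So $e_0$, $e_1$ and $e_1+|w|e_0$ have negative derivatives in $y^2$. The same is true of $q$, because, with $\vartheta=|w|e_0/S\in[0,1)$,

$$
dq=(1-\vartheta)\,de_1+\vartheta\,d(e_1+|w|e_0)+\frac{1-\gamma}{2S}\,de_0 .
$$

Taking $x=0$ gives $q'>0$ on the negative axis. The functions $e_0,e_1,we_0$ have positive derivatives on $[0,a)$ and negative derivatives on $(b,\infty)$.

(ii) Let $\tilde e_k=\gamma\int t^k\{(t-w)(t-w')\}^{-1}dH$. Then $g(w)=\tilde e_1-w'\tilde e_0$ and $g(w')=\tilde e_1-w\tilde e_0$, so

$$
\frac{z_\tau(w)-z_\tau(w')}{w-w'}=(1-\tau\tilde e_1)^2-\tau^2\tilde e_0(ww'\tilde e_0+1-\gamma).
$$

Take $w'=\bar w$ for the first claim. For the second, let $w'\to w$ and use $|\tilde e_k|\le e_k$.

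(iii) Stop the Brownian path when it hits $[a,b]$. Almost surely this occurs at a point $t_0\in(a,b)$. We claim that almost surely either the path has entered $\{q<1\}$ earlier, or $q>1$ on the whole stopped path.

A point off $[a,b]$ with $q\le1$ is the end of an arc in $\{q<1\}$, by (i). Brownian motion started there hits that arc immediately. It remains to consider $q(t_0)\le1$. Then $q<1$ on the rest of the circle $|w|=t_0$, so it suffices to show that the path has crossed this circle earlier.

After the path reaches $|w|=a/2$, its logarithm is a time change of a planar Brownian motion $B_1+iB_2$. In the new clock, the stopping time is the first visit of $B_2$ to $2\pi\mathbb Z$ after some rational time. Each such visit is independent of $B_1$, so almost surely $B_1$ is then below its running maximum. This proves the claim.

The function $q$ is jointly lower semicontinuous in $(H,w)$, and jointly continuous off $[a,b]$. Each alternative therefore persists for $H_j$ and $[a_j,b_j]$ when $j$ is large. Dominated convergence gives the limit.

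We have $\omega>0$ because $q<1$ near infinity, and $\omega=1$ when $q(0)\le1$ by the arc argument. If $q(0)>1$, then $q>1$ on a neighbourhood of $[0,a]$. With positive probability the path hits $[a,b]$ before leaving it. □

*Proof of Theorem 1.* We use the following case of Theorem 1.1 of Hachem *et al.* (2013). Let $R$ be non-random with bounded operator norm, and let $r\asymp N$. Let $\sqrt N(\hat R-R)$ have i.i.d. standardized entries with a finite eighth moment. There are Stieltjes transforms $m_n,\underline m_n$ of positive measures on $[0,\infty)$ such that, with $w_n(z)=z(1+m_n)(1+\underline m_n)$,

$$
\frac{m_n}{1+m_n}=\frac{\operatorname{tr}(R^\top R-w_n)^{-1}}N,\qquad \frac{\underline m_n}{1+\underline m_n}=\frac{\operatorname{tr}(A-w_n)^{-1}}N .\tag{5}
$$

Moreover, for all non-random unit vectors $x,y$ and all $z\in\mathbb C^+$,

$$
\mathbf E\big|x^\top\{Q(z)-(1+\underline m_n)(A-w_n)^{-1}\}y\big|^2\le \mathsf p(z)/N,\tag{6}
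$$

where $\mathsf p$ is a fixed polynomial in $|z|$ and $1/\operatorname{Im}z$.

*Step 1: the criterion at the truth.* Averaging (6) over coordinate vectors bounds $\hat{\underline m}-\underline m_n$. By (5), this difference equals $\hat m-m_n$. For $t\ge0$,

$$
|t-w_n|=|1+\underline m_n|\,\Big|\frac t{1+\underline m_n}-z(1+m_n)\Big|\ge\frac{(\operatorname{Im}z)^2}{|z|},
$$

because $\underline m_n$, $z\underline m_n$ and $zm_n$ have non-negative imaginary parts. The same bound holds for $\hat w$. Now $\mathcal Y$ is independent of $\hat R$, $\mathbf E\|\mathcal Y\|^2\le C$, and $\varpi$ integrates every polynomial in $|z|$ and $1/\operatorname{Im}z$. Hence

$$
\mathbf E\int\Big\{\|\hat F-F_{\mu^0}(w_n)\|+\sup_\mu\|F_\mu(\hat w)-F_\mu(w_n)\|\Big\}\varpi\,d^2z\le Cn^{-1/2}.\tag{7}
$$

Since $P\mathcal Z=0$ and $\operatorname{tr}P=N-r$, the variance bounds for linear and quadratic forms give

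$$
\mathbf E\sup_{\|\beta'\|\le M}\|\psi(G,\beta')-B(\beta-\beta')\|\le Cn^{-1/2}.\tag{8}
$$

So the minimum of (3) has expectation $O(n^{-1/2})$. Let $\tilde\mu$ be the fitted measure, and let $D$ be any entry of $F_{\tilde\mu}-F_{\mu^0}$. By (7),

$$
\mathbf E\int|D(w_n(z))|\,\varpi(z)\,d^2z\le Cn^{-1/2}.\tag{9}
$$

*Step 2: accuracy on $\{q<1\}$.* Let $q^{(n)}$ and $z^{(n)}$ denote $q$ and $z_1$ computed from $(H_n,r/N)$. Equations (5) give $z^{(n)}(w_n(z))=z$. By Lemma 1, the set $\{q^{(n)}<1\}\cap\mathbb C^+$ is connected and $z^{(n)}$ maps it into $\mathbb C^+$. The identity $w_n(z^{(n)}(w))=w$ holds near $i\infty$, and hence throughout this set.

Let $K\subset\{q<1\}\setminus[a,b]$ be compact. Let $K'$ be a compact neighbourhood of $K$ in the same set, symmetric about the real axis. For large $n$, $q^{(n)}\le1-c$ on $K'$. Change variables in (9), using Lemma 1(ii) and $|D(\bar w)|=|D(w)|$. We obtain

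$$
\mathbf E\int_{K'}|D(w)|\,e^{-C|\operatorname{Im}w|^{-1/2}}d^2w\le Cn^{-1/2}.
$$

For $w_0\in K$, the value $\log|D(w_0)|$ is at most its average over a disc of fixed radius about $w_0$. The averages of $|\operatorname{Im}w|^{-1/2}$ over such discs are bounded. Jensen's inequality therefore gives $\mathbf E\sup_K|D|\le Cn^{-1/2}$. If $q(0)<1$, we may take $K=\{0\}$.

*Step 3: continuation to zero.* Outside the $\delta$-neighbourhood of $[a,b]$, we have $|D|\le C_\delta\|\mathcal Y\|^2$. Let $p$ be the probability that Brownian motion from zero hits $K$ before that neighbourhood. Choose $K$ and $\delta$ so that $p\ge\omega(H,\gamma)-2\epsilon$. Subharmonicity of $\log|D|$ gives the two-constants inequality

$$
|D(0)|\le(\sup_K|D|)^p(C_\delta\|\mathcal Y\|^2)^{1-p}.
$$

By Hölder's inequality, $\mathbf E|D(0)|\le Cn^{-p/2}$.

Finally, (8), Assumption 3 and the bound on the minimum of (3) give, for every group,

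$$
\mathbf E\|\tilde\beta-\beta\|\le C\,\mathbf E\|\tilde\mu(\{0\})-G\|+Cn^{-1/2}.
$$

Both parts follow on choosing the best group. □

*Proof of Corollary 2.* Let $\epsilon_n\ge n^{-1/2}$ be a rate from Theorem 1 with $\epsilon_n^{1+\kappa}=o(n^{-1/2})$. Comparing (4) at $\hat\beta$ and at $\beta$ gives

$$
M^{-1}\|\hat\beta-\tilde\beta\|^2\le M\|\tilde\beta-\beta\|^2+O_P(n^{-1/2})\|\hat\beta-\beta\|.
$$

Hence $\hat\beta-\beta=O_P(\epsilon_n)$, and the non-zero coefficients are retained. If $\beta_j=0\ne\hat\beta_j$, stationarity requires $n^{-1/2}\le2M\|\hat\beta-\tilde\beta\|\,|\tilde\beta_j|^\kappa$. The right side is $O_P(\epsilon_n^{1+\kappa})$, so this event has vanishing probability. □

## B Proof of the lower bound

We shall compare two priors under which $\mathbf Y=\pm h(A)\mathbf x+\varepsilon$, where $\mathbf x$ is a column of $\mathcal X$ and $R$ is rotationally invariant. The coefficient of $\mathbf x$ is then $\pm h(0)$. Lemmas 2–4 show that adding measurement error acts, in total variation, like replacing $h$ by another function $h_1$. We then choose $h$ so that $h_1$ is negligible while $h(0)$ is as large as possible.

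Call $H$ *regular* if it lives on an interval $I_0=[a_0,b_0]\subset(a,b)$ and its density is $\sqrt{(t-a_0)(b_0-t)}$ times a positive analytic function on $I_0$. Such measures are weakly dense, with $I_0$ as close to $[a,b]$ as desired. Fix one. Identify the complement of $I_0$ in the Riemann sphere with the disc $|\xi|<1$ through

$$
w=\tfrac12(a_0+b_0)+\tfrac14(b_0-a_0)(\xi+\xi^{-1}).
$$

If $f$ is analytic on a fixed complex neighbourhood of $I_0$, then $\int f(t)(t-w)^{-1}dH$ continues to a fixed larger disc, where it is bounded by $C\sup|f|$. Indeed, subtracting the value at $w$ of the analytic factor reduces this to the semicircle law, whose Stieltjes transform is a multiple of $\xi$. In particular, $g$ continues across $|\xi|=1$.

For small $\epsilon_0>0$, call $F$ *admissible* if it is analytic and bounded on $|\xi|<1+\epsilon_0$ and real for real $\xi$. Write $\|F\|_\infty$ for its supremum there. Below, $f[s,s']$ and $f[s,s,s']$ are divided differences, and a dot denotes $\partial_\tau$.

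**Lemma 2.** *For $0\le\tau\le1$ there are probability measures $H_\tau$ on compact intervals $I_\tau\subset(0,\infty)$, with $H_0=H$ and with uniformly bounded densities and Stieltjes transforms. Put $\rho_\tau=(1-\gamma)\delta_0+\gamma H_\tau$, and let $J_\tau$ be the $\delta$-neighbourhood of $I_\tau$. For sufficiently small $\delta$, there is a smooth function $v_\tau(s)$, and for each admissible $F$ a smooth function $f_\tau(s)$, on $[0,1]\times[0,\infty)$, with the following properties.*

*(a) $F(w)=\int w(w-t)^{-1}f_0(t)\,d\rho_0(t)$. The function $f$ has fixed compact support, and its derivatives up to order four are bounded by $C\|F\|_\infty$. The same bound holds for an analytic extension of $f_0$ to a fixed neighbourhood of $I_0$. Moreover,*

$$
\sup|f_1|\le C\sup_{\{q<1+\epsilon_0\}}|F|.
$$

*(b) With $\mathcal G_\tau\varphi(s)=\gamma\varphi'(s)+\int(s+s')\varphi[s,s,s']\,d\rho_\tau(s')$,*

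$$
\dot f=\mathcal G_\tau f-2svf'\quad\text{on }\{0\}\cup J_\tau,\tag{10}
$$

$$
\dot v=\partial_s\Big\{\gamma v+\int(s+s')v[s,s']\,d\rho_\tau(s')-sv^2\Big\}\quad\text{on }J_\tau .\tag{11}
$$

*(c) For large $s$, $v_\tau$ is a fixed positive constant. Put $\Phi_\tau(s)=\int_0^sv_\tau$ and $\Pi_\tau(s)=\int\log|s-s'|\,dH_\tau(s')$. For a suitable constant $c_\tau$, the function*

$$
\Psi_\tau=\Phi_\tau-(1-\gamma)\log s-2\gamma\Pi_\tau-c_\tau
$$

*is non-negative, vanishes on $I_\tau$, and is at least $c(1+s+|\log s|)$ off $J_\tau$.*

*Proof of Lemma 2. The conformal maps.* Apply Lemma 1 with the interval $I_0$. By Fatou's lemma, $q\to\infty$ at $I_0$. Thus $q:\mathbb C\setminus I_0\to(0,\infty)$ is a proper submersion with connected domain. Each level set is therefore one analytic Jordan curve, crossing the real axis at two points at right angles.

Let $\Omega_\tau=\{w\notin I_0:\tau q<1\}$. By Lemma 1(ii), $z_\tau$ maps $\Omega_\tau\cap\mathbb C^+$ properly into $\mathbb C^+$. Its degree is one, since $z_\tau\sim w$ at infinity. By reflection, it maps $\Omega_\tau$ conformally onto the complement of an interval $I_\tau=[s_-,s_+]$.

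As a function of $\xi$, the map $z_\tau$ has non-zero derivative on $\partial\Omega_\tau$, except for simple zeros at the two real points, where it doubles angles. This also holds at $\tau=0$, when the boundary is $|\xi|=1$.

For $\tau>0$, we have $1-\tau g=1-\tau e_1+\tau\bar we_0$. This does not vanish on $\overline\Omega_\tau$, since $1-\tau e_1\ge\tau S>\tau|w|e_0$ there. On the boundary,

$$
z_\tau=\tau^2S\,(2S\operatorname{Re}w+2|w|^2e_0+1-\gamma)>0,
$$

because $(2|w|^2e_0+1-\gamma)^2-4|w|^2S^2=(1-\gamma)^2$. Hence $s_->0$.

*The functions.* For $z=z_\tau(w)$, define

$$
m=\frac{g(w)}{1-\tau g(w)},\qquad \underline m=m-\frac{1-\gamma}z,\qquad \mathcal C=-\frac{\{1-\tau g(w)\}F(w)}z .
$$

By Cauchy's formula, $m$ is the Stieltjes transform of a positive measure $\gamma H_\tau$ of mass $\gamma$ on $I_\tau$. Then $\underline m$ is the transform of $\rho_\tau$. Likewise $\mathcal C$ is the transform of $f_\tau\rho_\tau$, where $f_\tau(0)$ is determined by the residue at zero and, on $I_\tau$,

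$$
f_\tau=\frac{\mathcal C_+-\mathcal C_-}{m_+-m_-}.
$$

The subscripts denote boundary values from above and below. On $I_\tau$, put $v_\tau=-\operatorname{Re}(m+\underline m)_+$.

The boundary values $\xi_\pm$ of the inverse of $z_\tau$ are continuous in $(\tau,s)$, because $z_\tau$ is injective on each half of $\partial\Omega_\tau$. By the implicit function theorem, $s_\pm$ are analytic in $\tau$, and $\xi_\pm$ are jointly analytic at interior points. Near an endpoint $s_*$, they are the two values of an analytic function of $(\tau,\pm\sqrt{s-s_*(\tau)})$. All this includes $\tau=0$.

In the closed disc, $\operatorname{Im}g\ne0$ at non-real $\xi$, and $dg/d\xi\neq0$ at real $\xi$. So $m_+-m_-$ is non-zero in the interior of $I_\tau$ and has a simple zero in the square-root variable at each endpoint. Both $f$ and $v$ are even in that variable. They therefore extend analytically to a neighbourhood of $\{(\tau,s):s\in I_\tau\}$. Also $f_\tau(0)$ is analytic in $\tau$. Compactness and Cauchy's estimates give the bounds in (a). At $\tau=1$, only values of $F$ near $\overline\Omega_1$ are involved.

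Let $\chi$ be a smooth cutoff equal to one on $J_\tau$ and supported within $2\delta$ of $I_\tau$. Extend $f$ as $\chi f$, plus $f_\tau(0)$ times a fixed cutoff near zero. Extend $v$ as $\chi v\pm(1-\chi)M_1$, with $M_1$ large and the plus sign to the right of $I_\tau$. The square-root behaviour of $m$ shows that $\Psi_\tau'=v+\operatorname{Re}(m+\underline m)$ is negative to the left of $I_\tau$ and positive to its right. It behaves like $-(1-\gamma)/s$ at zero and tends to $M_1$ at infinity. This proves (c).

*The equations.* At fixed $w$, we have $\dot z=-z(m+\underline m)$ and $d\mathcal C/d\tau=\underline m\,\mathcal C$. At fixed $z$, this reads

$$
\dot{\mathcal C}=\underline m\,\mathcal C+z(m+\underline m)\partial_z\mathcal C .
$$

For $\varphi(s)=(s-z)^{-1}$, direct calculation gives $\mathcal G_\tau\varphi=\underline m\varphi+z(m+\underline m)\partial_z\varphi$. Hence, for these functions and for polynomials,

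$$
\frac d{d\tau}\int\varphi f_\tau\,d\rho_\tau=\int f_\tau\,\mathcal G_\tau\varphi\,d\rho_\tau .\tag{12}
$$

On the support of $\rho_\tau$, including zero,

$$
sv(s)=\gamma+\operatorname{p.v.}\!\int_{s'\ne s}\frac{s+s'}{s-s'}\,d\rho_\tau(s').\tag{13}
$$

We also have $f(s)\varphi[s,s,s']+f(s')\varphi[s',s',s]=(f\varphi')[s,s']-f[s,s']\varphi[s,s']$. Symmetrizing and using (13), we get, for smooth $f$ and $\varphi$,

$$
\int f\,\mathcal G_\tau\varphi\,d\rho_\tau=\int svf\varphi'\,d\rho_\tau-\frac12\iint(s+s')f[s,s']\varphi[s,s']\,d\rho_\tau d\rho_\tau .\tag{14}
$$

The choice $F=1-\gamma-wg$ gives $f_\tau=1$ on the support. Then (12) and (14) yield

$$
\frac d{d\tau}\int\varphi\,d\rho_\tau=\int sv\varphi'\,d\rho_\tau,\tag{15}
$$

which extends to $C^1$ functions by approximation. Use (15) to differentiate the left side of (12), and use the symmetry of the double integral in (14). The result is $\int\varphi(\dot f-\mathcal G_\tau f+2svf')\,d\rho_\tau=0$ for all polynomials $\varphi$. This proves (10) on the support.

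By (13), the expression in braces in (11) equals a constant plus $2\operatorname{p.v.}\int s'v(s')(s'-s)^{-1}d\rho_\tau(s')$ inside $I_\tau$. By (15),

$$
\dot{\underline m}=-\partial_z\int\frac{s'v(s')}{s'-z}\,d\rho_\tau(s').
$$

Since $\dot v=-2\operatorname{Re}\dot{\underline m}_+$, equation (11) holds inside $I_\tau$. Both equations extend to $J_\tau$ by analyticity. □

We now construct the prior on $R$. For an $N\times r$ matrix $R$, let $s_1,\dots,s_N$ be the eigenvalues of $A=RR^\top$, the last $N-r$ being zero. Let $\hat\rho$ be their empirical distribution. Define the probability densities

$$
\tilde p_\tau(R)\propto\exp\{-\tfrac N2\operatorname{tr}\Phi_\tau(A)\}.
$$

Let $p_\tau$ solve $\dot p=\Delta p/(2N)$ with $p_0=\tilde p_0$, where $\Delta$ is the Laplacian in the entries of $R$. If $R$ has density $p_0$, then $\hat R$ has density $p_1$. Put

$$
\Lambda_\tau=\sup_{|\varphi|,|\varphi'|\le1}\Big|\int\varphi\,d(\hat\rho-\rho_\tau)\Big|^2+\frac1N\sum_{i\le r}(1+s_i)1\{s_i\notin J_\tau\},
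$$

$$
\mathcal S_\tau=N^{-1}\nabla\log(p_\tau/\tilde p_\tau)=N^{-1}\nabla\log p_\tau+v_\tau(A)R .
$$

We need one formula from matrix calculus. In singular vector bases, $\partial A/\partial R_{kl}=\sqrt{s_l}(\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top)$ and $\partial^2A/\partial R_{kl}^2=2\mathbf e_k\mathbf e_k^\top$. The divided-difference formula for second derivatives shows that $\Delta\varphi(A)/(2N)$ is diagonal, with entries

$$
\frac rN\varphi'(s_i)+\int(s_i+s')\varphi[s_i,s_i,s']\,d\hat\rho(s')+\frac{s_i\varphi''(s_i)}N .\tag{16}
$$

**Lemma 3.** *Uniformly in $\tau$,*

$$
\mathbf E_{p_\tau}\Lambda_\tau\le\frac{C\log N}N,\qquad \int_0^1\mathbf E_{p_\tau}\|\mathcal S_\tau\|^2d\tau\le C\log N .
$$

*Under $p_0$, all non-zero eigenvalues lie in $J_0$ with probability tending to one.*

*Proof of Lemma 3. Concentration under $\tilde p_\tau$.* The unordered non-zero eigenvalues have density proportional to

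$$
\prod_{i<j}|s_i-s_j|\prod_is_i^{(N-r-1)/2}e^{-N\Phi_\tau(s_i)/2}.
$$

Let $\mathcal I(\mu)=-\iint\log|s-s'|\,d\mu\,d\mu$. Since $r=\gamma N+O(1)$, the logarithm of this density is, up to an additive constant,

$$
\Big[\frac12\sum_{i\ne j}\log|s_i-s_j|-r\sum_i\Pi_\tau(s_i)-\frac{r^2}2\mathcal I(H_\tau)\Big]-\sum_i\Big\{\frac N2\Psi_\tau(s_i)+O(1+\Psi_\tau(s_i))\Big\}.
$$

This expression has mean $O(N)$ under $H_\tau^{\otimes r}$. By Jensen's inequality, its exponential has integral at least $e^{-CN}$.

Let $\check H$ be the empirical law of $s_1,\dots,s_r$, with each atom spread over a circle of radius $1/N$ in $\mathbb C$. The logarithm is subharmonic and $\Pi_\tau$ is Lipschitz. So the square bracket is at most $-r^2\mathcal I(\check H-H_\tau)/2+CN\log N$, and the normalized density is at most

$$
\exp\Big\{CN\log N-\frac{r^2}2\mathcal I(\check H-H_\tau)-\frac N3\sum_i\Psi_\tau(s_i)\Big\}.
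$$

For a compactly supported Lipschitz function $\varphi$ on the plane and a signed measure $\mu$ of mass zero, Green's formula gives $|\int\varphi\,d\mu|^2\le\|\nabla\varphi\|_{L^2}^2\,\mathcal I(\mu)/(2\pi)$. Cutting off the test functions in $\Lambda_\tau$ and using Lemma 2(c), we get

$$
\Lambda_\tau\le C\Big\{\mathcal I(\check H-H_\tau)+N^{-1}\sum_i\Psi_\tau(s_i)+N^{-1}\Big\}.
$$

Consequently, for small $c$,

$$
\log\mathbf E_{\tilde p_\tau}e^{cN^2\Lambda_\tau}\le CN\log N.\tag{17}
$$

*Transfer to $p_\tau$.* Let $\mathcal E_\tau=(\partial_\tau-\Delta/(2N))\tilde p_\tau/\tilde p_\tau$. By (16), up to an additive constant,

$$
\mathcal E_\tau=\frac{N^2}2\Big[\int(-\dot\Phi+\gamma v-sv^2)\,d\hat\rho+\frac12\iint(s+s')v[s,s']\,d\hat\rho\,d\hat\rho\Big]+O(N).
$$

Expand the bracket about $\rho_\tau$. By (11), the integrand of the linear term is constant on $J_\tau$, and it is $O(1+s)$ elsewhere. The atoms of $\hat\rho$ and $\rho_\tau$ at zero differ by $O(1/N)$. The kernel of the quadratic term is bounded together with its derivatives, because $v$ is constant near infinity.

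Thus $\mathcal E_\tau$ is a constant plus $O(N^2\Lambda_\tau+N)$. Since $\mathbf E_{\tilde p_\tau}\mathcal E_\tau=0$, (17) shows that the constant is $O(N\log N)$.

Let $\mathcal K(\tau)=\int p_\tau\log(p_\tau/\tilde p_\tau)$. For fixed $N$, both densities are smooth and positive, with Gaussian tails and scores of at most linear growth. Integration by parts gives

$$
\dot{\mathcal K}+\frac N2\mathbf E_{p_\tau}\|\mathcal S_\tau\|^2=-\mathbf E_{p_\tau}\mathcal E_\tau\le CN^2\mathbf E_{p_\tau}\Lambda_\tau+CN\log N .
$$

The entropy inequality and (17) give $cN^2\mathbf E_{p_\tau}\Lambda_\tau\le\mathcal K+CN\log N$. Since $\mathcal K(0)=0$, Gronwall's lemma proves both estimates.

*Absence of outliers.* We know that $\Lambda_0\to0$ in probability. So there is a sequence $\epsilon_N\to0$ such that, with probability tending to one, for every $i$ the empirical law of the other $r-1$ eigenvalues is within Wasserstein-1 distance $\epsilon_N$ of $H$.

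Condition on $r-1$ eigenvalues with this property. Their average logarithmic potential is at most $\Pi_0+o(1)$ everywhere, as is seen by truncating distances below $\epsilon_N^{1/2}$. Its mean under $H$ is $\int\Pi_0\,dH+o(1)$. Jensen's inequality then bounds the conditional density of the remaining eigenvalue by $\exp\{-N\Psi_0(s)/3+o(N)\}$. A union bound completes the proof. □

The next lemma is the central step. Let $\phi(y;\Gamma)$ be the centred Gaussian density on $\mathbb R^{2N}$ with covariance $\Gamma$. Let $h_\tau$ and $k_\tau$ arise in Lemma 2 from admissible functions bounded by $\eta$. Set

$$
\Gamma_\tau(R)=\begin{pmatrix}I&h_\tau(A)\\h_\tau(A)&\sigma^2I+k_\tau(A)\end{pmatrix},\qquad u_\tau(R,y)=p_\tau(R)\,\phi(y;\Gamma_\tau(R)).
$$

**Lemma 4.** *Let $\eta$ be sufficiently small and let $(R,y)$ have density $u_0$. Obtain $\hat R$ by adding independent $N(0,1/N)$ errors to the entries of $R$. Then the density of $(\hat R,y)$ is within $C\eta\sqrt{\log N}$ of $u_1$ in $L^1$.*

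*Proof of Lemma 4.* The heat semigroup is a contraction in $L^1$. By Duhamel's formula, the distance is at most

$$
\int_0^1\|(\partial_\tau-\Delta/(2N))u_\tau\|_{L^1}\,d\tau=\int_0^1\mathbf E_{p_\tau}\|\mathcal L\phi\|_{L^1(dy)}\,d\tau,
$$

where $\mathcal L=\partial_\tau-\Delta/(2N)-N^{-1}\nabla\log p_\tau\cdot\nabla$.

The derivative of $\phi$ in a direction $\Gamma'$ is $\frac12\langle\Gamma',\nabla_y^2\phi\rangle$. Summing over the $Nr$ entries of $R$, we get

$$
\mathcal L\phi=\frac12\langle\mathcal L\Gamma,\nabla_y^2\phi\rangle-\frac1{8N}\Big\langle\sum_{k,l}\partial_{kl}\Gamma\otimes\partial_{kl}\Gamma,\nabla_y^4\phi\Big\rangle .\tag{18}
$$

For small $\eta$ we have $\Gamma\succeq cI$. Orthogonality of Hermite polynomials then gives, for any tensor $T$ of order $j$,

$$
\|\langle T,\nabla_y^j\phi\rangle\|_{L^1}\le c^{-j/2}\sqrt{j!}\,\|T\|.\tag{19}
$$

Let $\mathsf J$ be the Jacobian of $R\mapsto\Gamma_\tau(R)$, and let $f$ stand for $h_\tau$ or $k_\tau$. The matrix $f(RR^\top)$ is a block of the function $x\mapsto f(x^2)$ applied to $\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$. This function is $C\eta$-Lipschitz, and Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Hence $\|\mathsf J\|_{\rm op}\le C\eta$.

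The fourth-order tensor in (18) is $\mathsf J\mathsf J^\top$, which has rank at most $Nr$. Its Frobenius norm is therefore at most $CN\eta^2$, and it contributes $O(\eta^2)$.

For the second-order term,

$$
\mathcal Lf(A)=\dot f(A)-\frac{\Delta f(A)}{2N}+2Av(A)f'(A)-\mathcal S_\tau\cdot\nabla f(A).
$$

By (16), the first three terms form a diagonal matrix with entries

$$
(\dot f-\mathcal G_\tau f+2svf')(s_i)+O\{\eta(\Lambda_\tau^{1/2}+N^{-1})\}.
$$

By (10), the leading expression vanishes on $\{0\}\cup J_\tau$. It is $O(\eta)$ at the remaining eigenvalues, of which there are at most $N\Lambda_\tau$. Hence

$$
\|\mathcal L\Gamma\|\le C\eta\{1+(N\Lambda_\tau)^{1/2}+\|\mathcal S_\tau\|\}.
$$

Now apply (19) and Lemma 3. □

*Proof of Theorem 2.* For the upper bound, take nearly least favourable parameters and pass to subsequences along which all $H_{\ell,n}$ converge. The limits lie in the closures of the $\mathcal O_\ell$. Theorem 1 and the continuity of $\omega$ give the claim.

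For the lower bound we reveal $\mathcal X$, after which $\mathcal W$ carries no information. Changing one coordinate of $\beta$ by $n^{-1/2}$, with everything else fixed, gives bounded Kullback–Leibler divergence. So the minimax risk is always at least $cn^{-1/2}$, and we may assume that $\omega^*<1$.

Fix $\omega'\in(\omega^*,1)$. By Lemma 1(iii), each $\mathcal O_\ell$ contains a regular $H$ whose exponent $\omega_0$, computed with its own interval $I_0$, is less than $\omega'$. We work in that group.

*Step 1: an extremal function.* In the $\xi$-disc, let $K$ correspond to $\{q\le1\}\cup\{\infty\}$, and let $\xi_0\notin K$ correspond to $w=0$. Let $\mathsf u$ equal one on $K$, vanish on the unit circle, and be harmonic in between. Then $\mathsf u(\xi_0)=\omega_0$. By the Riesz representation,

$$
\mathsf u(\xi)=\int\log\Big|\frac{1-\overline{\xi'}\xi}{\xi-\xi'}\Big|\,d\nu(\xi')
$$

for a finite positive measure $\nu$ on $\partial K$ that is symmetric under conjugation.

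Given a small $\epsilon>0$, choose $\epsilon_0$ so that $\mathsf u\ge1-\epsilon$ on the curve $q=1+\epsilon_0$. Approximate $\nu$ by a symmetric discrete measure with rational weights. This gives an integer $j_0$ and a finite Blaschke product $\mathsf B$, real on the real axis, such that $-j_0^{-1}\log|\mathsf B|$ is within $\epsilon$ of $\mathsf u$ on that curve and at $\xi_0$. Put

$$
F=N^{-\epsilon}\mathsf B^{\,j_N},\qquad j_N=\Big\lceil\frac{\log N}{2j_0(1-2\epsilon)}\Big\rceil .
$$

By the maximum principle and the value at $\xi_0$,

$$
\sup_{\{q<1+\epsilon_0\}}|F|\le N^{-1/2-\epsilon},\qquad |F(\xi_0)|\ge cN^{-\epsilon-(\omega_0+\epsilon)/(2-4\epsilon)} .
$$

Since $|\mathsf B|=1$ on the unit circle, we can decrease $\epsilon_0$, independently of $N$, so that also $\|F\|_\infty\le CN^{-\epsilon/2}$.

Let $\beta_n=n^{-\omega'/2}$. For $\epsilon$ small enough and $n$ large, $|F(\xi_0)|\ge\beta_n$. Multiply $F$ by a real number of modulus at most one so that $F(\xi_0)=(1-\gamma)\beta_n$. The functions $h_\tau$ supplied by Lemma 2 then satisfy

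$$
h_0(0)=\beta_n,\qquad \sup|h_1|\le CN^{-1/2-\epsilon}.\tag{20}
$$

The function $\int w(w-t)^{-1}h_0^2\,d\rho_0$ is admissible for a smaller fixed $\epsilon_0$, with norm $O(N^{-\epsilon})$. Let $k_\tau$ be associated with it, so that $k_0=h_0^2$ on $\{0\}\cup J_0$. We use one $\delta$ for both constructions, small enough that $J_0\subset[a,b]$.

*Step 2: two priors.* Independently in each group, draw $R$ from $p_0$ and give $\mathcal X$ independent standard normal entries. Let $\mathbf x$ be the first column of $\mathcal X$. Under the prior labelled $\pm$, set

$$
\beta=\pm\beta_n\mathbf e_1,\qquad \mathcal Z\alpha=\pm\{h_0(A)-\beta_nI\}\mathbf x .
$$

The second equation has a solution $\alpha$, because $h_0(A)-\beta_nI$ vanishes on the null space of $A$. The value of $\beta$ is the same in all groups, and $\mathbf Y=\pm h_0(A)\mathbf x+\varepsilon$.

By Lemma 3, with probability tending to one the eigenvalues of $R^\top R$ lie in $J_0$ and their empirical law lies in $\mathcal O_\ell$. Also $\|\mathcal X\|^2/N\to d$, $B\to(1-\gamma)I$ and $\|\mathcal Z\alpha\|^2/N\to0$ in probability. Each prior therefore gives $\Theta_n$ probability tending to one.

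*Step 3: the priors cannot be distinguished.* Whenever the non-zero eigenvalues lie in $J_0$, the conditional covariance of $y=(\mathbf x,\mathbf Y)$ given $R$ is $\Gamma_0^\pm$, formed from $(\pm h_0,k_0)$. So the law of $(R,y)$ is within $o(1)$ of $u_0^\pm$ in total variation. By Lemma 4, with $\eta=CN^{-\epsilon/2}$, the law of $(\hat R,y)$ is within $o(1)$ of $u_1^\pm$.

Interpolating between the two covariance matrices and using (19) and (20) gives

$$
\|u_1^+-u_1^-\|_{L^1}\le C\sqrt N\sup|h_1|\le CN^{-\epsilon}.
$$

The other columns of $\mathcal X$ are independent noise, and there are finitely many groups. The two laws of the full data are therefore $o(1)$ apart in total variation.

It follows that every estimator errs by at least $\beta_n$, with probability at least $1/2-o(1)$, at some point of $\Theta_n$. Letting $\omega'\downarrow\omega^*$ proves the lower bound. The error laws were fixed throughout. Replacing $\mathbf Y$ by $\mathbf Y+\mathcal X\beta_0$ and relabelling coordinates centres the construction at an interior point $\beta_0$ of the given segment. This proves the last assertion. □

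*Proof of Corollary 1.* The first case follows from Theorem 1(b), the subsequence argument, and the bound $cn^{-1/2}$ above. The second follows from Lemma 1(iii) and compactness of the set of probability measures on $[a,b]$. Finally, $q(0)$ is maximized by $H=\delta_a$, where it equals $\{\gamma+\sqrt{\gamma(1-\gamma)}\}/a$. □

## References

Agarwal, A. and Singh, R. (2021). Causal inference with corrupted data: measurement error, missing values, discretization, and differential privacy. arXiv:2107.02780.

Belloni, A., Chernozhukov, V., and Kaul, A. (2017). Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* **46**, 705–718.

Biane, P. (1998). Processes with free increments. *Mathematische Zeitschrift* **227**, 143–174.

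Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* **113**, 1350–1361.

Chafaï, D., Hardy, A., and Maïda, M. (2018). Concentration for Coulomb gases and Coulomb transport inequalities. *Journal of Functional Analysis* **275**, 1447–1483.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *The Annals of Statistics* **45**, 2400–2426.

Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis* **98**, 678–694.

Gleser, L. J. (1981). Estimation in a multivariate "errors in variables" regression model: large sample results. *The Annals of Statistics* **9**, 24–44.

Hachem, W., Loubaton, P., Najim, J., and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49**, 36–63.

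Jabin, P.-E. and Wang, Z. (2018). Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Inventiones Mathematicae* **214**, 523–591.

Kim, G. and Song, S. (2026). Double machine learning with mismeasured high-dimensional controls. arXiv:2408.14671.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Liang, H., Härdle, W., and Carroll, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *The Annals of Statistics* **27**, 1519–1535.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics* **40**, 1637–1664.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

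Vallet, P., Loubaton, P., and Mestre, X. (2012). Improved subspace estimation for multivariate observations of high dimension: the deterministic signals case. *IEEE Transactions on Information Theory* **58**, 1043–1068.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Wang, H., Zou, G., and Wan, A. T. K. (2013). Adaptive LASSO for varying-coefficient partially linear measurement error models. *Journal of Statistical Planning and Inference* **143**, 40–54.

Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics* **22**, 63–80.

You, J. and Chen, G. (2006). Estimation of a semiparametric varying-coefficient partially linear errors-in-variables model. *Journal of Multivariate Analysis* **97**, 324–341.

You, J., Zhou, Y., and Chen, G. (2006). Corrected local polynomial estimation in varying-coefficient models with measurement errors. *The Canadian Journal of Statistics* **34**, 391–410.

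Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
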